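# Accelerated Convergence Rates of the Damped Muon Optimizer for Analytic and Smooth Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Under standard nonconvex assumptions, the gradient norm of the Muon optimizer is guaranteed to reach only $T^{-1/2}$ in $T$ steps, however large the batch is. For a fixed semialgebraic or analytic loss, Łojasiewicz-type arguments give $T^{-1}$ for gradient descent and classical momentum. We show that Nesterov momentum squares the latter rate without any form of convexity. Muon, with its polar factor damped and its gradient shifted once at random, both at the scale of the target accuracy, attains gradient norm $O((\log T)^2/T^2)$ on every coercive analytic loss. It attains every exponent below $2$ on every coercive $C^\infty$ loss. Without the shift, we obtain the exponent $3/2$. The hyperparameters stay constant during the run, and no restart is used. The constants depend on the loss. The proof combines a discrete energy inequality with a quantitative Sard theorem for Lipschitz vector fields.

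## 1 Introduction

### 1.1 Background

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of a momentum matrix. It is usually run with Nesterov momentum and a momentum parameter close to one. For convex losses, the benefit of such momentum is well understood: accelerated methods improve the gradient norm from $T^{-1}$ to essentially $T^{-2}$ (Nesterov, 2012). The losses of deep neural networks (DNNs) are not convex. They are, however, often analytic, as when the network is built from tanh, GELU, SiLU, and softmax attention.

### 1.2 Motivation

Nagashima and Iiduka (2026) asked how fast Muon converges when the batch size may grow with $T$. They state the rate $\mathcal O(1/T)$ for a learning rate $\eta$ of order $1/T$ and a batch size of order $T^2$. However, their bound contains the term $(f(W_0)-f^\star)/(\eta T)$, which does not tend to zero for this $\eta$. Optimizing the bound gives $T^{-1/2}$. The bound also worsens as the momentum parameter approaches one. It therefore leaves open whether Muon can reach the rate $1/T$, and whether momentum can take it further.

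**Table 1.** Rates for the gradient norm (not its square) after $T$ steps, with exact gradients or sufficiently large batches. Logarithms are omitted in (2) and (4). Result (3) assumes bounded gradient trajectories, and (R1)–(R3) assume a bounded sublevel set. The constants in these four rows depend on the individual loss.

| Result | Method | Loss | Rate |
|---|---|---|---|
| (1) Li and Hong (2025); Nagashima and Iiduka (2026) | Muon | Lipschitz gradient | $T^{-1/2}$ |
| (2) Carmon et al. (2017) | Guarded momentum | Lipschitz derivatives up to order 2; 3 | $T^{-4/7}$; $T^{-3/5}$ |
| (3) Josz (2023); Josz et al. (2023) | Gradient descent; momentum | Definable; semialgebraic | $o(1/T)$; $O(1/T)$ |
| (4) Nesterov (2012) | Accelerated gradient | Convex | $T^{-2}$ |
| **(R1)** | Damped Muon | Analytic | $(\log T/T)^{3/2}$ |
| **(R2)** | Damped Muon with shift | Analytic | $(\log T/T)^{2}$ |
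| **(R3)** | Damped Muon with shift | $C^\infty$ | $T^{-2a}$, any $a<1$ |

Uniformly over losses and dimensions, deterministic first-order methods cannot beat $T^{-5/8}$, however many derivatives are Lipschitz (Carmon et al., 2021). We therefore fix the loss and let the budget grow, as in Result (3). In that setting, the known general rate for momentum is no better than the rate for gradient descent. Acceleration results for nonconvex losses that resemble (4) assume additional structure, such as quasar-convexity (Hinder et al., 2020), an aiming condition (Hermant, 2026), or a start near a minimizer satisfying the Polyak–Łojasiewicz inequality (Feng and Yuan, 2026).

### 1.3 Contribution

**The accelerated convex rate without convexity.** Theorem 3.1 and Corollary 3.1 give (R1)–(R3) from any initial point. They allow arbitrarily degenerate critical points and stochastic gradients of bounded variance. The bounds hold for three quarters of all iterates. Result (R3) includes losses that satisfy no Łojasiewicz inequality.

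**An energy inequality for Nesterov momentum.** Lemma 3.2 gives a discrete energy that decreases, up to noise, for an indefinite Hessian and momentum arbitrarily close to one. Orthogonalization caps the step length, so that friction absorbs the cubic Taylor errors. This replaces the restarts used, for example, by Li and Lin (2023). Continuous-time energies of this type appear in Maddison et al. (2018) and Chen et al. (2024), and for damped Muon in Mustafi et al. (2026) and Liu et al. (2026). Our comparison of iterates two steps apart is in the spirit of Zames–Falb multipliers (see Lessard et al., 2016).

**A Sard theorem for Lipschitz vector fields.** Convex proofs use the vector field $W-W^\star$. Lemma 3.6 supplies a substitute, with a uniform Lipschitz constant, at all levels of the loss outside a few short intervals. It builds on the quantitative Sard theory of Yomdin (1983), on Kurdyka's (1998) idea of differentiating along a definable choice of worst points, and on the finiteness principle of Fefferman and Shvartsman (2018). The use of a generic linear perturbation comes from Morse theory.

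## 2 Preliminaries

We identify $\mathbb R^{m\times n}$ with $\mathbb R^d$, where $d:=mn$. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. We write $[i:j]:=\{i,\dots,j\}$, and $\mathrm d_S(s)$ is the distance from $s\in\mathbb R$ to $S\subset\mathbb R$.

### 2.1 Nonconvex optimization problem and assumptions

We seek a stationary point of $f\colon\mathbb R^{m\times n}\to\mathbb R$, starting from $W_0$.

**Assumption 2.1.**

(i) $f$ is $C^3$, and $\mathcal S:=\{W: f(W)\le f(W_0)+1\}$ is bounded.

(ii) For all $W$, the stochastic gradient satisfies $\mathbb E_\xi[\nabla f_\xi(W)]=\nabla f(W)$ and $\mathbb E_\xi|\nabla f_\xi(W)-\nabla f(W)|^2\le\sigma^2$.

A smooth nonnegative DNN loss with an $\ell_2$ penalty satisfies (i). Let $\mathbb B$ be a closed ball, centered at the origin, that contains every point within distance $1$ of $\mathcal S$. On $\mathbb B$, let $\nabla^2f$ be bounded by $L$ and $\rho$-Lipschitz in operator norm. Fix $\gamma>0$ with
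$$\gamma\,(1+L+\rho\sqrt n)\le 1/20.\tag{1}$$

### 2.2 Damped Muon optimizer

**Algorithm 1.** Given $\eta>0$, $\beta\in[0,1)$, $\lambda>0$, a batch size $b$, and a matrix $A$, set $M_{-1}:=0$. For $t\in[0:T-1]$, draw fresh independent samples $\xi_{t,i}$ and compute:

1. $g_t:=\frac1b\sum_{i=1}^b\nabla f_{\xi_{t,i}}(W_t)+A$
2. $M_t:=\beta M_{t-1}+(1-\beta)g_t$
3. $C_t:=\beta M_t+(1-\beta)g_t$
4. $O_t:=C_t(C_t^\top C_t+\lambda^2I_n)^{-1/2}$
5. $W_{t+1}:=W_t-\eta O_t$

With $A=0$ and $\lambda\to0$, this is Muon with Nesterov momentum. Step 4 maps every singular value much larger than $\lambda$ to nearly $1$. In (R2), both $\lambda$ and $|A|$ are $O((\log T/T)^2)$.

### 2.3 Known results used in the proof

**(T1) Lipschitz selection** (Fefferman and Shvartsman, 2018, Theorem 1.1). Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. Suppose that every set of at most $2^d$ points admits a $1$-Lipschitz selection. Then the whole space admits a selection whose Lipschitz constant depends only on $d$.

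**(T2) O-minimality** (see van den Dries and Miller, 1996). *Definable* means globally subanalytic. This class contains all semialgebraic sets and the restrictions of analytic functions to compact boxes, and it is closed under first-order definitions. A definable family of subsets of $\mathbb R$ has a uniformly bounded number of components. A definable family of functions of one variable is piecewise $C^1$ and monotone, with a uniformly bounded number of pieces. A definable family of nonempty sets has a definable selection.

**(T3) Preparation** (van den Dries and Speissegger, 2002). Let $y(z,s)$ be a definable real function with $s\in\mathbb R$. Its domain is a finite union of definable sets, on each of which
$$y(z,s)=y_0(z)\,|s-s_0(z)|^{q}\,U(z,s).$$
Here $q\in\mathbb Q$, the functions $y_0,s_0,U$ are definable, and $|U-1|\le1/2$.

**(T4) Maximal inequality** (Dubins and Savage, 1965). Let $Y_t$ be a square-integrable martingale starting at $0$, with predictable quadratic variation $\langle Y\rangle_t$. For $x,y>0$,
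$$\mathbb P(\exists t: Y_t\ge x+y\langle Y\rangle_t)\le 1/(1+xy).$$

## 3 Convergence Analysis of the Damped Muon Optimizer

### 3.1 Main result

**Theorem 3.1.** Suppose that Assumption 2.1 and (1) hold. Put $\alpha:=0$ if $f$ is real analytic, and otherwise put $\alpha:=6d/k$, where $f\in C^k$ and $k\ge3$. Run Algorithm 1 with
$$\eta=1-\beta=\theta,\qquad\lambda=\theta^2/\gamma$$
in one of the following settings.

(i) *Without shift:* $\nu:=3$, $b\ge T^3$, and $A=0$.

(ii) *With shift:* $\nu:=4$, $b\ge T^4$, and $A$ is drawn once, uniformly from $[-\theta^2/\sqrt d,\theta^2/\sqrt d]^{m\times n}$.

There are $\Lambda>0$, depending only on $\gamma$, and $C,\theta_0>0$, depending only on $f,W_0,\gamma,k$, such that the following holds for all $\theta\in(0,\theta_0]$ and $T\ge1$. With probability at least
$$1-C(1+\sigma^2)\,\frac{\log(1/\theta)}{\theta^{1+\alpha}\,T},$$
at least $3T/4$ of the indices $t\in[0:T-1]$ satisfy
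$$|\nabla f(W_t)|\le\Lambda\,\theta^{\nu/2}.$$

### 3.2 Concrete convergence rate

The next two statements are proved in Appendix A.

**Corollary 3.1.** In the setting of Theorem 3.1, the following bounds hold for three quarters of the iterates, and hence for $\min_t|\nabla f(W_t)|$.

(i) Let $f$ be analytic, fix $a\ge1$, and set $\theta=a\log T/T$. For all large $T$, with probability at least $1-C(1+\sigma^2)/a$,
$$|\nabla f(W_t)|\le\begin{cases}\Lambda\,(a\log T/T)^{3/2}&\text{(without shift)},\\ \Lambda\,(a\log T/T)^{2}&\text{(with shift)}.\end{cases}$$

(ii) Let $f$ be $C^\infty$, fix $a\in(0,1)$, and set $\theta=T^{-a}$. With probability tending to $1$,
$$|\nabla f(W_t)|\le\begin{cases}\Lambda\,T^{-3a/2}&\text{(without shift)},\\ \Lambda\,T^{-2a}&\text{(with shift)}.\end{cases}$$

On an analytic loss, accuracy $\varepsilon$ thus costs $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ steps and $O(\varepsilon^{-5/2}\log^5(1/\varepsilon))$ stochastic gradients. Neither gradient descent nor exactly orthogonalized Muon with a constant learning rate has such a guarantee.

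**Proposition 3.1.**

(i) Let $q\ge2$ be an integer and $f(w)=w^{2q}/(2q)$. Gradient descent from $w_0=1$ with a step size in $(0,1/2]$ satisfies $f'(w_t)\ge(1+C_qt)^{-1-1/(2q-2)}$, where $C_q$ depends only on $q$.

(ii) Let $f(W)=|W|^2/2$. Suppose that $O_t^\top O_t=I_n$ for all $t$ and that $\eta$ is constant. Then at least $\lfloor T/2\rfloor$ of the first $T$ iterates satisfy $|\nabla f(W_t)|\ge|W_0|/(4T)$.

### 3.3 Proof of Theorem 3.1

The letter $C$ denotes constants that depend only on $f,W_0,\gamma,k$. We take $\theta_0$ small; in particular, $\theta\le1/5$ and $\theta\sqrt n\le1$. We may assume that $\theta T$ exceeds any given constant, since the theorem is otherwise vacuous.

Define
$$F:=f+\langle A,\cdot\rangle,\quad G_t:=\nabla F(W_t),\quad H_t:=\nabla^2F(W_t),\quad e_t:=g_t-G_t,$$
$$p_t:=M_t/\theta,\quad c_t:=C_t/\theta,\quad v_t:=W_t-W_{t+1},\quad\kappa_t:=\langle v_t,c_t\rangle,$$
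$$\mu:=\theta/\gamma,\qquad \varepsilon:=\theta^{\nu/2},\qquad r_0:=\varepsilon^2/\theta=\theta^{\nu-1}.$$
Then $p_t=\beta p_{t-1}+g_t$ and $c_t=\beta p_t+g_t$. Therefore,
$$c_t-\beta c_{t-1}=g_t+\beta(g_t-g_{t-1}),\qquad p_t=c_{t-1}+g_t-g_{t-1}.\tag{2}$$

#### 3.3.1 The energy inequality

Let $K(c):=\theta\sum_i\big(\sqrt{s_i^2+\mu^2}-\mu\big)$, where the $s_i$ are the singular values of $c$.

**Lemma 3.1.** $K$ is convex, $\nabla K$ is $\gamma$-Lipschitz, and $v_t=\nabla K(c_t)$. Moreover,
$$|v_t|\le\theta\sqrt n,\qquad|v_t|^2\le\gamma\kappa_t,\qquad\frac{|v_t|^2}{2\gamma}\le K(c_t)\le\kappa_t,\qquad|c_t|\le\frac{\kappa_t}\theta+\sqrt{\frac{\kappa_t}\gamma}.$$

*Proof.* We have $\nabla K(c)=\theta c(c^\top c+\mu^2I)^{-1/2}$, which equals $v_t$ at $c=c_t$. The even function $\theta\sqrt{s^2+\mu^2}$ has second derivative in $[0,\gamma]$. The sum of an even convex function over the singular values is convex (Lewis, 1995). Hence both $K$ and $\frac\gamma2|\cdot|^2-K$ are convex, so $\nabla K$ is $\gamma$-Lipschitz. The bounds on $K(c_t)$ follow because $\min K=K(0)=0$.

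The first two inequalities follow from
$$|v_t|^2=\theta^2\sum_i\frac{s_i^2}{s_i^2+\mu^2},\qquad\kappa_t=\theta\sum_i\frac{s_i^2}{\sqrt{s_i^2+\mu^2}}.$$
Finally, $\kappa_t\ge\theta|c_t|^2/(|c_t|+\mu)$. Thus $|c_t|^2\le\kappa_t|c_t|/\theta+\kappa_t/\gamma$, which gives the last inequality. ∎

Put $\omega:=\beta^2/(1+\beta)$, so that $\omega\ge1/3$ and $0\le\frac12-\omega\le\theta$. Define
$$u_t:=v_t-v_{t-2},\quad D_t:=\theta\kappa_t+\frac{|u_t|^2}\gamma,\quad Q_t:=\langle v_t,H_tv_t\rangle,\quad\tilde e_t:=e_t+\omega(e_{t-1}-e_{t-2}).$$
For $t\ge3$, the energy is
$$E_t:=F(W_{t+1})+\sum_{i=t-1}^{t}\Big(\omega K(c_i)-\frac\omega2Q_i+\frac{D_i}{16}\Big).$$

**Lemma 3.2.** Suppose that $W_0,\dots,W_{t+1}\in\mathbb B$. Then
$$0\le E_t-F(W_{t+1})\le2(D_t+D_{t-1})/\theta\qquad(t\ge3),\tag{3}$$
$$E_t-E_{t-1}\le-\frac{D_t+D_{t-2}}{16}+\langle v_t,\tilde e_t\rangle\qquad(t\ge4).\tag{4}$$

*Proof.* Lemma 3.1 and $|Q_i|\le L|v_i|^2$ give $0\le K(c_i)-Q_i/2\le2\kappa_i$. This proves (3).

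Add $\beta$ times the first identity of (2) at time $t-1$ to the same identity at time $t$, and divide by $1+\beta$. The result is
$$\omega(c_t-c_{t-2})=-\theta c_t+G_t+\omega(G_{t-1}-G_{t-2})+\tilde e_t.$$
Convexity and smoothness of $K$, and Taylor's theorem for $F$, give
$$K(c_t)-K(c_{t-2})\le\langle v_t,c_t-c_{t-2}\rangle-\frac{|u_t|^2}{2\gamma},$$
$$F(W_{t+1})-F(W_t)\le-\langle G_t,v_t\rangle+\frac{Q_t}2+\frac\rho6|v_t|^3.$$
Write $\bar\rho:=\rho\theta\sqrt n$. On the segment from $W_{t-2}$ to $W_{t-1}$, the Hessian is within $2\bar\rho$ of $H_t$. Hence
$$\langle v_t,G_{t-1}-G_{t-2}\rangle\le-\langle v_t,H_tv_{t-2}\rangle+2\bar\rho|v_t||v_{t-2}|.$$
Expanding $\langle u_t,H_tu_t\rangle\le L|u_t|^2$ gives
$$-2\langle v_t,H_tv_{t-2}\rangle\le L|u_t|^2-Q_t-Q_{t-2}+2\bar\rho|v_{t-2}|^2.$$
When these relations are combined, the terms containing $\rho$ total at most
$$\bar\rho(|v_t|^2+|v_{t-2}|^2)\le\bar\rho(3|v_t|^2+2|u_t|^2).$$
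Consequently,
$$\begin{aligned}
&F(W_{t+1})-F(W_t)+\omega\big(K(c_t)-K(c_{t-2})\big)-\frac\omega2(Q_t-Q_{t-2})-\langle v_t,\tilde e_t\rangle\\
&\quad\le-\theta\kappa_t+\Big(\frac12-\omega\Big)Q_t+3\bar\rho|v_t|^2-\Big(\frac\omega2(1-\gamma L)-2\gamma\bar\rho\Big)\frac{|u_t|^2}\gamma\\
&\quad\le-\frac{17}{20}\theta\kappa_t-\Big(\frac{19}{120}-\frac1{50}\Big)\frac{|u_t|^2}\gamma\le-\frac{D_t}8.
\end{aligned}$$
Here we used (1) and $|v_t|^2\le\gamma\kappa_t$. Adding $(D_t-D_{t-2})/16$ proves (4). ∎

#### 3.3.2 A Sard theorem for Lipschitz vector fields

Let $F$ be any $C^1$ function near $\mathbb B$. Let $\Gamma=\Gamma(d)$ be the constant provided by Lemma 3.3 below. We call a level $h\in\mathbb R$ **$(r,\ell)$-passable** if there is a $\Gamma$-Lipschitz map $V\colon\mathbb B\to\mathbb R^d$ such that
$$|V(X)|\le\ell,\qquad\langle V(X),\nabla F(X)\rangle+|F(X)-h|\ge r\qquad(X\in\mathbb B).\tag{5}$$

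An **$(r,\ell)$-obstruction** at level $h$ consists of points $X_1,\dots,X_{2^d}\in\mathbb B$ with mutual distances at most $\ell$, and a probability vector $w$, such that
$$\sum_iw_i\big(\langle V_i,\nabla F(X_i)\rangle+|F(X_i)-h|\big)\le r\tag{6}$$
for all *admissible* $(V_i)$. Admissible means that $|V_i|\le\ell$ and $|V_i-V_j|\le|X_i-X_j|$ for all $i,j$. The barycenter of the obstruction is $\bar X:=\sum_iw_iX_i$.

**Lemma 3.3.** There is $\Gamma=\Gamma(d)$ such that every level without an $(r,\ell)$-obstruction is $(r,\ell)$-passable.

*Proof.* Let $\mathcal K(X)$ be the compact convex set of values $V(X)$ allowed by (5). Take $2^d$ points of $\mathbb B$, possibly repeated, with mutual distances at most $\ell$. For every $w$, some admissible $(V_i)$ violates (6). By the minimax theorem, a single admissible $(V_i)$ satisfies $V_i\in\mathcal K(X_i)$ for all $i$. By (T1), $\mathcal K$ therefore has a selection on every subset of $\mathbb B$ of diameter at most $\ell$, with a Lipschitz constant depending only on $d$.

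Take a partition of unity $(\chi_j)$ whose supports have diameter at most $\ell$ and overlap $O_d(1)$, and whose Lipschitz constants are $O_d(1/\ell)$. Let $V^j$ be such a selection on $\mathbb B\cap\operatorname{supp}\chi_j$. The map $V:=\sum_j\chi_jV^j$ satisfies (5) by convexity. It is $O_d(1)$-Lipschitz because $|V^j|\le\ell$. ∎

The next lemma is a standard consequence of preparation; compare Halupczok and Yin (2018).

**Lemma 3.4.** Let $y(z,s)$ be a definable real function. There is a constant $C_y$ such that, for every $z$, there is a nonempty set $S\subset\mathbb R$ of at most $C_y$ points with the following property. Each component of $\mathbb R\setminus S$ either misses the domain of $y(z,\cdot)$ or lies in it. In the second case, $y(z,\cdot)$ is $C^1$ and monotone there, and
$$|\partial_sy|\le C_y|y|/\mathrm d_S(s).$$

*Proof.* Put into $S$ the points $s_0(z)$ of (T3) and the boundary points of the fibers of its pieces. By (T2), we can add boundedly many points so that $y$ is $C^1$, and both $y$ and $\partial_sy$ are monotone, between consecutive points.

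Let $\varrho:=\mathrm d_S(s)/2$. By (T3), $|y(z,s\pm\varrho)|\le3\cdot2^{|q|}|y(z,s)|$. Since $\partial_sy$ is monotone, its value at $s$ lies between the difference quotients over $[s-\varrho,s]$ and $[s,s+\varrho]$. ∎

For finitely many functions, we use the union of their sets $S$.

**Lemma 3.5.** Let $F=\varphi+\langle A,\cdot\rangle$, where either $\varphi=f$ is analytic or $\varphi$ is any polynomial of degree less than $k$. Let $\mathcal O(r,\ell)$ be the set of levels that have an $(r,\ell)$-obstruction. The following hold with $C$ independent of the polynomial.

(a) For all $A$, $r>0$, and $\ell\in(0,1]$, at most $C/\ell$ intervals of length $r$ cover $\mathcal O(r,\ell)$.

(b) Let $A$ be drawn as in Theorem 3.1(ii), and let $N\ge C$. With probability at least $1-C/N$, the following holds simultaneously for all $\ell\in(0,1]$ and $r=2\theta^2\ell^2$: at most $CN$ intervals of length $r$ cover $\mathcal O(r,\ell)$.

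*Proof.* We treat $A,r,\ell,\theta,N$ and the coefficients of the polynomial as parameters. Every set and selection below then belongs to one of finitely many definable families. The constants from (T2) and Lemma 3.4 are therefore independent of these parameters.

*Step 1: differentiating an obstruction.* Suppose that $A,r,\ell,h$, with $\ell\le1$, and an obstruction $(X_i,w_i)$ depend definably on $s\in\mathbb R$. Put $y_i:=\varphi(X_i)+\langle A,X_i\rangle-h$. Apply Lemma 3.4 to $h$, to the $y_i$, and to the entries of $A$, $X_i$, and $X_i-X_j$. Outside the resulting set $S$,
$$y_i'=\langle\nabla F(X_i),X_i'\rangle+\langle A',X_i\rangle-h'.$$
Taking $V_i=0$ in (6) gives $\sum_iw_i|y_i|\le r$. Hence $\sum_iw_i|y_i'|\le Cr/\mathrm d_S$.

We also have $|X_i'-X_j'|\le C|X_i-X_j|/\mathrm d_S$. Thus, for either sign, the vectors
$$V_i:=\pm X_i'\Big/\Big(\frac C{\mathrm d_S}+\frac{\max_j|X_j'|}\ell\Big)$$
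are admissible. Insert them in (6), and average the identity for $y_i'$ with the weights $w_i$. This yields
$$|h'-\langle A',\bar X\rangle|\le\frac{Cr}{\mathrm d_S}+\frac r\ell\max_i|X_i'|\le\frac{Cr}{\ell\,\mathrm d_S}.\tag{7}$$
The last step uses $|X_i'|\le C|X_i|/\mathrm d_S$ and the boundedness of $\mathbb B$. Note that $w$, $r$, and $\ell$ were not differentiated.

*Step 2: proof of (a).* Fix $A,r,\ell$, and select an obstruction definably for each $s=h\in\mathcal O(r,\ell)$. The left side of (7) equals $1$. Hence $\mathcal O(r,\ell)$ lies within distance $Cr/\ell$ of $S$.

*Step 3: a long obstructed interval moves the barycenter.* Suppose that $\mathcal O(r,\ell)$ contains an interval of length $Nr$, and use the selection of Step 2. This interval contains a subinterval $[h_0,h_1]$ of length at least $Nr/C$ on which $\mathrm d_S\ge Nr/C$. For large $N$, the first inequality in (7) gives $\max_i|X_i'|\ge\ell/(2r)$ on $[h_0,h_1]$.

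All entries of all $X_i$ are monotone on this subinterval. Integration shows that some entry of some $X_i$ changes by at least $N\ell/C$. Since $|X_i-\bar X|\le\ell$, there is a constant $\Lambda_1$ such that, for large $N$, the two barycenters satisfy
$$|h_1-h_0|\le Nr,\qquad|\bar X^{(1)}_j-\bar X^{(0)}_j|\ge N\ell/\Lambda_1\tag{8}$$
in some coordinate $j\in[1:d]$.

*Step 4: this is rare.* Let $Z_j$ be the set of $A$ for which (8) holds in coordinate $j$ for some $\ell\in(0,1]$ and some two $(r,\ell)$-obstructions with $r=2\theta^2\ell^2$. Consider a line parallel to the $j$th axis, parametrized by $s=A_j$. On its intersection with $Z_j$, select $\ell$, $h_0$, $h_1$, and the two obstructions definably.

Apply (7) to both obstructions, and apply Lemma 3.4 to $h_1-h_0$. Outside a set $S$ of bounded size,
$$\frac{N\ell}{\Lambda_1}\le|h_1'-h_0'|+\frac{Cr}{\ell\,\mathrm d_S}\le\frac{C(N\ell+1)\,r}{\ell\,\mathrm d_S}\le\frac{C\theta^2\ell}{\mathrm d_S}.$$
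The last step uses $N\ell\le\Lambda_1\operatorname{diam}\mathbb B$, which follows from (8). Thus $\mathrm d_S(s)\le C\theta^2/N$, so $Z_j$ meets the line in length at most $C\theta^2/N$. Fubini's theorem gives $\mathbb P(A\in\bigcup_jZ_j)\le C/N$.

For every other $A$, Step 3 shows that each component of $\mathcal O(r,\ell)$ has length at most $Nr$. By (T2), there are at most $C$ components. This proves (b). ∎

We now return to $F=f+\langle A,\cdot\rangle$ and put $\ell_r:=\min\{1,\sqrt r/\theta\}$.

**Lemma 3.6.** Let $N>0$. In both settings of Theorem 3.1, the following holds with probability at least $1-C\theta^{-\alpha}/N$. For every $r\ge r_0$, at most $N$ intervals of length $r$ cover the levels that are not $(r,\ell_r)$-passable.

*Proof.* If $f$ is analytic, set $\delta:=1$ and $\Phi:=\{f\}$. Otherwise, set $\delta:=\theta^{3/k}/C\le1$ and take a $\delta$-net of $\mathbb B$ with at most $C\delta^{-d}$ points. Let $\Phi$ consist of the Taylor polynomials of $f$ of degree $k-1$ at these points. If the constant in $\delta$ is large enough, each $\varphi\in\Phi$ satisfies
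$$|f-\varphi|+\delta|\nabla f-\nabla\varphi|\le\theta^3\le r_0$$
at all points of $\mathbb B$ within distance $2\delta$ of its net point.

Let $r\ge r_0$ and $\ell:=\min\{\delta,\sqrt r/\theta\}\le\ell_r$. By Lemma 3.3, a level that is not $(r,\ell_r)$-passable has an $(r,\ell)$-obstruction for $F$. This obstruction has diameter at most $\delta$. It is therefore a $(2r,\ell)$-obstruction for $\varphi+\langle A,\cdot\rangle$, for some $\varphi\in\Phi$.

If $\ell=\delta$, apply Lemma 3.5(a). This is always the case in setting (i), where $r\ge\theta^2$. Otherwise $2r=2\theta^2\ell^2$, and we apply Lemma 3.5(b) with a parameter $N'$. By a union bound over $\Phi$, except with probability $C\delta^{-d}/N'$, at most $C\delta^{-d}\max\{N',1/\delta\}$ intervals suffice for every $r$.

Take $N':=N\delta^d/C$. Since $\delta^{-2d}\le C\theta^{-\alpha}$, the claim follows when $N\ge C\delta^{-2d}$. For smaller $N$, it is vacuous. ∎

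#### 3.3.3 Energy loss over a window

Let $\tau:=\lceil1/\theta\rceil$, $J:=\lfloor(T-4)/\tau\rfloor\le\theta T$, and $t_j:=3+j\tau$. For $j\in[0:J-1]$, define
$$I_j:=[t_j+1:t_{j+1}],\qquad\Delta_j:=\max\{r_0,\,E_{t_j}-E_{t_{j+1}}\}.$$
Also let $\zeta_t:=\sum_{i=0}^t\beta^{t-i}e_i$.

**Lemma 3.7.** With probability at least $1-C\sigma^2/(\theta T)$, all of the following hold.

(a) $\sum_{t<T}(|e_t|^2+\theta|\zeta_t|^2)\le r_0/(32J)$.

(b) $W_t\in\mathcal S$ for $t\le t_J+1$. Moreover, $|E_{t_j}|\le C$ and $E_{t_{j+1}}\le E_{t_j}+r_0/(2J)$.

(c) $\sum_{t\in I_j}(D_t+D_{t-2})\le48\Delta_j$, and $|E_t-E_{t_j}|\le5\Delta_j$ for $t\in I_j$.

*Proof.* Condition on $A$, and put $\sigma_b^2:=\sigma^2/b$. We may assume $\sigma>0$, since (a) and (9) below are otherwise trivial. The $e_t$ are martingale differences with conditional second moments at most $\sigma_b^2$. Hence $\mathbb E|\zeta_t|^2\le\sigma_b^2/\theta$. By Markov's inequality, (a) fails with probability at most
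$$64JT\sigma_b^2/r_0\le64\sigma^2(\theta T)^{2-\nu}.$$

For each $j$ and each $l\in\{0,1,2\}$, apply (T4) to the martingales $\pm\sum_{i=t_j+1}^t\langle v_{i-4},e_{i-l}\rangle$ with
$$x=\frac{r_0}{10J},\qquad y=\frac{\theta}{256\gamma\sigma_b^2}.$$
The total failure probability is at most $6J/(xy)\le C\sigma^2(\theta T)^{2-\nu}$. Lemma 3.1 gives $\theta|v_{i-4}|^2/\gamma\le2D_{i-2}$. Thus, outside the failure event, for $t\in I_j$,
$$\Big|\sum_{i=t_j+1}^t\langle v_{i-4},\tilde e_i\rangle\Big|\le\frac{r_0}{5J}+\frac1{64}\sum_{i=t_j+1}^tD_{i-2}.$$
Next, $v_i-v_{i-4}=u_i+u_{i-2}$, and Young's inequality gives
$$|\langle u_i+u_{i-2},\tilde e_i\rangle|\le(D_i+D_{i-2})/64+32\gamma|\tilde e_i|^2.$$
By (a) and (1), $32\gamma\sum_i|\tilde e_i|^2\le128\gamma\sum_i|e_i|^2\le r_0/(5J)$. Therefore,
$$\Big|\sum_{i=t_j+1}^t\langle v_i,\tilde e_i\rangle\Big|\le\frac{r_0}{2J}+\frac1{32}\sum_{i=t_j+1}^t(D_i+D_{i-2})\qquad(t\in I_j).\tag{9}$$
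We now deduce (b) and (c) from (a) and (9).

For small $\theta$, we have $W_0,\dots,W_4\in\mathcal S$. By (a), $c_0,\dots,c_3$ are bounded, so $D_2,D_3\le C\theta^2$. By (3), $E_3\le f(W_0)+C\theta$. Suppose that $W_0,\dots,W_t\in\mathcal S$, where $4\le t\le t_J$. Then $W_{t+1}\in\mathbb B$, and (3), (4), and (9) give
$$F(W_{t+1})\le E_t\le E_3+r_0/2.$$
Since $|F-f|\le C\theta^2$ on $\mathbb B$, it follows that $W_{t+1}\in\mathcal S$. The remaining claims in (b) follow from the same three inequalities.

Summing (4) over $I_j$ and using (9) gives the first claim in (c). It also follows from (4) and (9) that $E_t\le E_{t_j}+r_0/2$ on $I_j$. Using (9) at both $t$ and $t_{j+1}$ gives
$$E_{t_{j+1}}-E_t\le2\,(r_0/2+48\Delta_j/32)\le4\Delta_j.$$
Hence $E_t\ge E_{t_j}-5\Delta_j$. ∎

The next lemma is a discrete form of the virial argument of classical mechanics.

**Lemma 3.8.** There is a constant $\Lambda_2\ge1$ such that the following holds on the event of Lemma 3.7. If $E_{t_j}$ is $(r,\ell_r)$-passable, then $r\le\Lambda_2\Delta_j$.

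*Proof.* Write $h:=E_{t_j}$, $\Delta:=\Delta_j$, and $\ell:=\ell_r$. Unmarked sums run over $I_j$. By (3) and Lemma 3.7(c),
$$\sum|F(W_t)-h|\le C\Delta/\theta,\qquad\sum(\kappa_t+\kappa_{t-1})\le C\Delta/\theta.\tag{10}$$

Put $P_t:=p_t-\zeta_t$, so that $G_t=P_t-\beta P_{t-1}$. We have $|G_t-G_{t-1}|\le L\gamma|c_{t-1}|\le|c_{t-1}|$. Thus (2) and Lemma 3.1 give $|P_t|\le2\kappa_{t-1}/\theta+z_t$, where
$$z_t:=2\sqrt{\kappa_{t-1}/\gamma}+|e_t|+|e_{t-1}|+|\zeta_t|.$$
By (10), Lemma 3.7(a), and $r_0\le\Delta$, we have $\sum z_t^2\le C\Delta/\theta$. The Cauchy–Schwarz inequality now yields
$$\theta\sum|P_t|\le C\Big(\frac\Delta\theta+\sqrt\Delta\Big),\qquad\sum|v_t||P_t|\le\sum\big(2\sqrt n\,\kappa_{t-1}+\sqrt{\gamma\kappa_t}\,z_t\big)\le\frac{C\Delta}\theta.$$
In particular, there are $t'$ in the first third of $I_j$ and $t''$ in the last third with $|P_{t'}|+|P_{t''}|\le C(\Delta/\theta+\sqrt\Delta)$.

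Let $V$ satisfy (5). Then $|V(W_t)-\beta V(W_{t+1})|\le\Gamma|v_t|+\theta\ell$. Summation by parts gives
$$\sum_{t=t'+1}^{t''}\langle V(W_t),G_t\rangle\le\ell(|P_{t'}|+|P_{t''}|)+\sum(\Gamma|v_t|+\theta\ell)|P_t|\le C\Big(\frac\Delta\theta+\ell\sqrt\Delta\Big).$$
By (5) and (10), the left side is at least $r/(3\theta)-C\Delta/\theta$. Since $\theta\ell\le\sqrt r$, we obtain $r\le C(\Delta+\sqrt{r\Delta})$. Hence $r\le C\Delta$. ∎

**Lemma 3.9.** Let $t\ge5$. Suppose that $W_i\in\mathbb B$, $D_i\le3072\,\varepsilon^2$, and $|e_i|\le\varepsilon$ for all $i\in[t-3:t]$. Then $|G_t|=O(\varepsilon)$, with a constant that depends only on $\gamma$.

*Proof.* In this proof, all implied constants depend only on $\gamma$; recall that $\rho\le1/\gamma$. We write $\approx$ for equality up to $O(\varepsilon)$, and $\partial$ for the backward difference in time.

For $i\in[t-3:t]$, we have $\kappa_i=O(r_0)$. Since $r_0\le\theta^2$, Lemma 3.1 gives $|c_i|=O(\sqrt{r_0})=O(\mu)$. Hence $\theta c_i\approx0$ and $|v_i|^2=O(r_0)=O(\varepsilon)$. It also follows that the spectral norm of $O_i=v_i/\theta$ is bounded away from $1$.

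We have $c_i=\mu O_i(I-O_i^\top O_i)^{-1/2}$. By its power series, the map $O\mapsto O(I-O^\top O)^{-1/2}$ is Lipschitz on every spectral-norm ball of radius less than $1$, with a constant depending only on the radius. Thus $|c_i-c_{i-2}|=O(|u_i|)=O(\varepsilon)$ for $i\in\{t-1,t\}$. Equivalently,
$$\partial c_t\approx-\partial c_{t-1}\approx\partial c_{t-2}.\tag{11}$$
By (2),
$$\partial c_i\approx G_i+\beta\,\partial G_i\qquad(i\in[t-2:t]).\tag{12}$$
For $i\in\{t-1,t\}$, Taylor expansion at $W_{i-1}$ and (11) give
$$|\partial^2G_i|\le L|v_{i-1}-v_{i-2}|+\rho(|v_{i-1}|^2+|v_{i-2}|^2)\le\gamma L|\partial c_t|+O(\varepsilon).$$
The second difference of (12), together with (11), gives
$$4\,\partial c_t\approx(1+\beta)\,\partial^2G_t-\beta\,\partial^2G_{t-1}.$$
Therefore $4|\partial c_t|\le3\gamma L|\partial c_t|+O(\varepsilon)$. It follows that $\partial c_t\approx\partial c_{t-1}\approx0$ and $\partial^2G_t\approx0$. The first difference of (12) now gives $\partial G_t\approx0$. Finally, (12) itself gives $G_t\approx0$. ∎

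#### 3.3.4 Counting the windows

*Proof of Theorem 3.1.* Set $N:=\theta T/(\Lambda_3\log(1/\theta))$, where $\Lambda_3$ is a large constant. The events of Lemmas 3.6 and 3.7 hold together with the probability stated in the theorem. We work on their intersection.

Call the window $I_j$ *active* if $\Delta_j>r_0$. Let $R=2^ir_0$ with $i\ge0$, and consider the windows with $\Delta_j\in(R,2R]$. By Lemma 3.8, their initial energies are not $(r,\ell_r)$-passable for $r=3\Lambda_2R$. By Lemma 3.6, these energies lie in at most $N$ intervals of length $3\Lambda_2R$.

For any two such windows $j<j'$, Lemma 3.7(b) gives
$$E_{t_j}-E_{t_{j'}}\ge R-r_0/2\ge R/2.$$
Hence there are at most $CN$ such windows. Since $\Delta_j\le C$, only $C\log(1/\theta)$ values of $R$ occur. The active windows therefore contain at most $CN\tau\log(1/\theta)$ indices. This is at most $T/32$ when $\Lambda_3$ is large.

By Lemma 3.7(c), the sum of $D_t$ over the inactive windows is at most $48r_0J\le48\varepsilon^2T$. At most $T/64$ of their indices thus have $D_t>3072\varepsilon^2$. By Lemma 3.7(a), at most $r_0/\varepsilon^2=1/\theta$ indices have $|e_t|>\varepsilon$. At most $\tau+4$ indices belong to no window.

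For large $\theta T$, these four groups contain at most $T/16$ indices in total. Each such index lies in $[t-3:t]$ for at most four values of $t$. Lemma 3.9 therefore applies to at least $3T/4$ indices $t$. For these indices,
$$|\nabla f(W_t)|\le|G_t|+|A|\le\Lambda\varepsilon,$$
because $|A|\le\theta^2\le\varepsilon$. ∎

## 4 Conclusion

With Nesterov momentum, a learning rate of order $\log T/T$, and a polynomial batch size, damped Muon converges polynomially faster than $1/T$ on every coercive analytic loss. With one small random shift, it attains the rate $T^{-2}$ of accelerated convex optimization up to logarithms. Every smaller exponent is attained on all coercive $C^\infty$ losses.

These are statements about a fixed loss. The constant $C$ is not explicit and depends on the dimension, so the theorem does not predict when the asymptotic regime begins for a large DNN. We do not claim that the exponent $2$ is optimal among all algorithms for a fixed loss. Whether it can be attained without the shift remains open.

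## A Proofs of Corollary 3.1 and Proposition 3.1

*Proof of Corollary 3.1.* (i) For large $T$, we have $\theta\le\theta_0$ and $\log(1/\theta)\le\log T$. Since $\alpha=0$, the failure probability in Theorem 3.1 is at most $C(1+\sigma^2)/a$.

(ii) Choose $k$ so large that $a(1+6d/k)<1$. The failure probability is at most $C(1+\sigma^2)\,T^{a(1+6d/k)-1}\log T$, which tends to zero. ∎

*Proof of Proposition 3.1.* (i) Let $\eta\le1/2$ be the step size. The iterates stay in $(0,1]$. Put $y_t:=w_t^{-(2q-2)}\ge1$. Then
$$y_{t+1}=y_t(1-\eta/y_t)^{-(2q-2)}\le y_t+C_q.$$
Hence $y_t\le1+C_qt$. The claim follows from $f'(w_t)=y_t^{-1-1/(2q-2)}$.

(ii) Every step has length $\eta\sqrt n$, and $\nabla f(W_t)=W_t$. If $\eta\sqrt n\,T\le|W_0|/2$, then $|W_t|\ge|W_0|/2$ for all $t<T$. Otherwise, one of any two consecutive iterates has norm at least $\eta\sqrt n/2>|W_0|/(4T)$. ∎
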